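# Constant-Factor Graph Cuts for Truncated Max-of-Convex Models on Images

Claude

*Autonomous unpublished manuscript*

## Abstract

High-order random fields place potentials on superpixels and windows that may contain thousands of pixels, yet the known guarantees for minimizing their energies grow linearly with the clique size. We remove this dependence. When every clique is a connected region of an image, we give a deterministic graph-cut algorithm with a constant approximation factor for the $P^n$ Potts model and for the truncated max-of-linear model with $m=1$. The cliques may have any size, shape and overlap, and the number of labels is unrestricted. For truncated max-of-quadratic models the factor is $O(\sqrt M)$, the order known for pairwise models. For arbitrary cliques on $n$ variables and any robustness parameter $m$, the two factors become $O(\log n)$ and $O(\sqrt M+\log n)$. The standard linear programming relaxation cannot certify these bounds: its integrality gap is $2^{\Omega(\sqrt{\log n})}$ even on an image with two rows. We also prove that the problem on images is APX-hard. Under the Unique Games Conjecture, no constant factor is possible for three-dimensional volumes or for unbounded $m$.

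## 1 Introduction

A truncated max-of-convex model (TMCM), introduced by Pansari and Kumar [22], is a random field over ordered labels. Its energy consists of arbitrary unary potentials and of clique potentials that add up the $m$ largest truncated convex distances between disjoint pairs of variables. The family contains pairwise truncated convex models, the $P^n$ Potts model [16] and a robust version of it [17].

These models are intended for large cliques, but their guarantees are informative only for small ones. Range expansion has a bound of $O(C)$ for the linear distance with $m=1$, where $C$ is the largest clique size [22]. The factor arises because a clique whose optimal labeling is broken into many segments is paid for once by the optimum, and once per segment by the moves. For general cliques of fixed size, this loss is unavoidable under the Unique Games Conjecture [8, 20].

The cliques used in vision are not general, however. Superpixels, sliding windows and neighboring pairs are all connected subsets of a planar grid. We show that this property alone eliminates the factor $C$. Table 1 summarizes the results.

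| Distance | Range expansion [22] | Ours, arbitrary cliques | Ours, connected cliques in an image |
|---|---|---|---|
| Linear or Potts, $m=1$ | $O(C)$ | $O(\log n)$ | $O(1)$ |
| Linear or Potts, any $m$ | $O(mC)$ | $O(\log n)$ | $O(\min\{m,\log n\})$ |
| Quadratic, $m=1$ | $O(C\sqrt M)$ | $O(\sqrt M+\log n)$ | $O(\sqrt M)$ |

*Table 1: Approximation factors. Here $M$ is the truncation factor. The coefficient of the unary energy is $1$ in [22] and $1+\epsilon$ in our bounds, for any fixed $\epsilon>0$.*

The algorithm maintains a fractional guess of where the optimal labeling is discontinuous. The guess defines a metric on the variables, which we cut into regions of small radius. If the guess is right, one smooth segment of the optimum covers almost all of a region. A single segment cuts each clique at most once, and a piece that is as good as it can be found by $st$-mincut. If no good piece exists, the failure yields a linear inequality that improves the guess.

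## 2 Related Work

For pairwise models, expansion moves and linear programming give constant factors for the Potts and truncated linear distances, and $O(\sqrt M)$ for the truncated quadratic distance [2, 5, 12, 15, 18]. For high-order models, the published guarantees that we know of grow linearly with the clique size or the number of labels. This includes expansion moves [10], parsimonious labeling [7] and range expansion [22].

In theoretical computer science, minimizing a $P^n$ Potts energy is called hypergraph labeling. Chekuri and Ene [4] gave a $C$-approximation. Ene and Vondrák [8], together with a coloring lemma of Mirzakhani and Vondrák [20], showed that for fixed $C$ a factor of $C-1-\epsilon$ is NP-hard under the Unique Games Conjecture. A proof of that conjecture has been announced [21]. We use it only in Proposition 6.

We borrow several tools. Lemma 1 is the region growing argument of Garg, Vazirani and Yannakakis [9]. Lemma 2 follows Klein, Plotkin and Rao [14]. Such decompositions were extended to intersection graphs of connected regions by Lee [19] and revisited by Davies et al. [6]. We prove the form that we need and claim no novelty for it. Solving a rooted problem inside a region of small radius has precedents in algorithms for unique games [11], and building a global solution from rooted ones appears in biased graph cleaning [23]. Turning a failed rounding into a valid inequality goes back at least to Carr et al. [3], and our update rule is that of the perceptron. Our contribution is the covering procedure of Section 5, which bounds the cost of labeling by the cost of decomposition, and the lower bounds of Section 6.

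## 3 Truncated Max-of-Convex Models

Let $\mathcal V$ be a set of $n$ variables with labels $\{1,\dots,h\}$, where $h\ge2$. Each clique $c\subseteq\mathcal V$ has a weight $\omega_c>0$ and an integer $1\le m_c\le |c|/2$. We write $m=\max_c m_c$. For a real vector $\mathbf z$ indexed by $\mathcal V$, let $p_1\le\dots\le p_{|c|}$ be its entries on $c$, and put
$$r_{c,i}(\mathbf z)=p_{|c|-i+1}-p_i .$$

Let $d$ be a convex distance function with $d(0)=0<d(1)$, let $M>0$, and put $\phi(r)=\min\{d(r),M\}$. The energy is $E=U+P$, where
$$U(\mathbf x)=\sum_a\theta_a(x_a),\qquad P(\mathbf x)=\sum_c\theta_c(\mathbf x),\qquad \theta_c(\mathbf x)=\omega_c\sum_{i=1}^{m_c}\phi\big(r_{c,i}(\mathbf x)\big).$$
The unary potentials $\theta_a$ are non-negative, and all input values are integers. Pairwise terms are cliques of size two. The $P^n$ Potts model is the case $m=M=1$.

Define
$$\sigma=\max_{1\le r<h}\frac{\phi(r)}{r},\qquad \lambda=\frac{\sigma}{\phi(1)} .$$
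Then $\lambda=1$ for the linear distance and $\lambda\le\sqrt M$ for the quadratic distance. For $K\ge1$ and integers $0\le r<h$,
$$\phi(r)\le\min\{\sigma r,KM\}\le\max\{\lambda,K\}\,\phi(r).\tag{1}$$
The second inequality is immediate if $\phi(r)=M$. Otherwise convexity gives $\phi(r)=d(r)\ge r\phi(1)$.

## 4 Advantages of Connected Cliques

For a partition $\Pi$ of $\mathcal V$, we measure the damage to a clique by
$$R_c(\Pi)=\min\Big\{m_c,\ |c|-\max_{B\in\Pi}|c\cap B|\Big\}.$$

Suppose that each clique has a length $\ell_c$, and each member $a\in c$ has a length $\ell_{ca}$. A *step* between distinct $a,b\in c$ has length $\ell_{ca}+\ell_c+\ell_{cb}$. Let $\operatorname{dist}$ be the resulting shortest-path distance, and let
$$\operatorname{vol}(\ell)=\sum_c\omega_c\Big(m_c\ell_c+\sum_{a\in c}\ell_{ca}\Big).$$

For $\beta\ge1$, we call the cliques **$\beta$-decomposable** if the following holds. Given any positive lengths and any $\eta>0$, we can compute in polynomial time a partition $\Pi$, and a center $o_B\in\mathcal V$ for each part $B$, such that
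$$\operatorname{dist}(o_B,a)\le\eta\quad\text{for all }a\in B,\qquad \sum_c\omega_cR_c(\Pi)\le\frac{\beta}{\eta}\operatorname{vol}(\ell).\tag{2}$$

**Lemma 1.** *Arbitrary cliques are $2\lceil\ln(n+1)\rceil$-decomposable.* (Proof in Appendix A.)

**Lemma 2.** *Let $G$ be a given graph on $\mathcal V$ with no $K_{t,t}$ minor. If every clique induces a connected subgraph of $G$, then the cliques are $10t^3m$-decomposable.* (Proof in Appendix B.)

By an *image* we mean the 4-connected pixel grid. It is planar, so Lemma 2 applies with $t=3$.

## 5 Optimization via Patch Covering

Assume that the cliques are $\beta$-decomposable. Fix a rational $0<\epsilon\le1$, and set
$$\delta=\epsilon/7,\qquad \eta=\delta/4,\qquad K=\beta/\eta,\qquad T=\lceil KM/\sigma\rceil .$$
A *shift* $s\in\{0,\dots,T-1\}$ groups the labels $x$ into intervals according to the value of $\lfloor(x+s)/T\rfloor$. The shifts produce at most $h$ distinct groupings, and the algorithm tries each of them.

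### 5.1 Overestimation of the Energy Function

Let $N_c(\mathbf z)=\sum_{i\le m_c}r_{c,i}(\mathbf z)$. This is the sum of the $m_c$ largest entries on $c$ minus the sum of the $m_c$ smallest, so it is a seminorm. On indicator vectors,
$$N_c(\mathbf 1_S)=\min\{m_c,\ |c\cap S|,\ |c\setminus S|\}.$$

A **patch** in an interval $I$ is a pair $(S,\mathbf z)$, where $S\subseteq\mathcal V$, $\mathbf z\in I^{\mathcal V}$, and $z_a=\min I$ for $a\notin S$. It proposes labels for the variables in $S$, which it is said to *cover*. Its cost on a clique is
$$\psi_c(S,\mathbf z)=\omega_c\big(\sigma N_c(\mathbf z)+M N_c(\mathbf 1_S)\big).$$
A clique has to pay only until one patch covers half of it.

**Lemma 3.** *Let $B\subseteq\mathcal V$. Let $(S_1,\mathbf z^1),\dots,(S_k,\mathbf z^k)$ be patches of which the last, and no earlier one, covers at least half of $c\cap B$. Suppose that $\mathbf x$ gives each covered variable of $c\cap B$ its label from the first patch that covers it. Then*
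$$\theta_c(\mathbf x)\le\omega_cM\min\{m_c,|c\setminus B|\}+\sum_{j=1}^k\psi_c(S_j,\mathbf z^j).$$
(Proof in Appendix C.)

### 5.2 Graph Construction

For a fixed interval $I$, one $st$-mincut minimizes any sum of terms $\psi_c$ and non-negative unary costs over all patches in $I$. The unary costs may include a cost for being left uncovered. The construction uses the same ingredients as [13, 17, 22].

**Unary costs.** Encode a patch by the nested sets $S^{(j)}=\{a\in S:z_a\ge j\}$ for $j\in I$. Create a vertex $(a,j)$ that lies on the source side exactly when $a\in S^{(j)}$. For each $a$, join these vertices in a chain from the source to the sink. The forward capacities are the unary costs, beginning with the cost of being uncovered, and the backward capacities are infinite.

**Clique costs.** We have $\psi_c=\sum_{j\in I}w_jN_c(\mathbf 1_{S^{(j)}})$, where $w_j=\omega_cM$ for $j=\min I$ and $w_j=\omega_c\sigma$ otherwise. Since $|c|\ge2m_c$,
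$$N_c(\mathbf 1_S)+m_c=\min\{m_c,|c\cap S|\}+\min\{m_c,|c\setminus S|\}.$$
The first minimum, times $w_j$, is represented by an auxiliary vertex. It has an arc of capacity $w_j$ from each $(a,j)$ with $a\in c$, and an arc of capacity $m_cw_j$ to the sink. The second minimum is represented by the mirror image of this gadget.

### 5.3 Covering within a Budget

We call variables and cliques *items*. A **budget vector** $\xi$ has a non-negative coordinate $u_i$ for every item $i$. It also has the coordinates
$$KM\omega_cm_c\,\ell_c\qquad\text{and}\qquad KM\omega_c\,\ell_{ca},$$
which encode lengths. Thus
$$\|\xi\|_1=\sum_iu_i+KM\operatorname{vol}(\ell).\tag{3}$$

Fix a shift. The *restriction* of a labeling $\mathbf x^*$ to an interval $I$ is the patch that covers $\{a:x^*_a\in I\}$ and agrees with $\mathbf x^*$ there. A budget vector $\xi^*$ is **valid** if there is a labeling $\mathbf x^*$ such that:

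1. $u^*_a=\theta_a(x^*_a)$ for every variable $a$.
2. For every clique $c$, each restriction of $\mathbf x^*$ has $\psi_c\le u^*_c$.
3. Every step between variables whose labels in $\mathbf x^*$ lie in different intervals has $\ell^*$-length at least $1$.

**Lemma 4.** *For every labeling $\mathbf x^*$, some shift has a valid vector with*
$$\|\xi^*\|_1\le U(\mathbf x^*)+6\max\{\lambda,K\}\,P(\mathbf x^*).$$
(Proof in Appendix D.)

Algorithm 1 tries to construct a labeling within a given budget, which need not be valid.

> **Algorithm 1: Cover.** The input is a shift and a positive budget vector $\xi$.
>
> 1. Compute a partition $\Pi$ satisfying (2) for the lengths encoded in $\xi$. Assign each clique with $R_c(\Pi)<m_c$ to the part that contains most of it.
> 2. Process the parts $B$ one at a time. Declare the variables of $B$ and the cliques assigned to $B$ *open*. While some item is open, do the following.
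>    - Let $W$ be the sum of $u_i$ over the open items. For $a\in B$, put
>    $$\pi_a=u_a\,[a\text{ is open}]+\sum_{\text{open }c\ni a}\frac{2u_c}{|c\cap B|}.$$
>    - Over all intervals and all patches, minimize
>    $$F(S,\mathbf z)=\sum_{\text{open }a\in S}\theta_a(z_a)+\sum_{\text{open }c}\psi_c(S,\mathbf z)+(1+\delta)\sum_{a\in B\setminus S}\pi_a .$$
>    - If the minimum is at least $(1+\delta)W$, stop and report failure.
>    - Otherwise take a minimizer $(S,\mathbf z)$. Give each open $a\in S$ the label $z_a$ and close it. Close each open clique $c$ for which $S$ covers at least half of $c\cap B$.
> 3. Return the labeling.

**Lemma 5.** *Algorithm 1 runs in polynomial time. If it returns a labeling $\mathbf x$, then $E(\mathbf x)\le(1+\delta)\|\xi\|_1$. If it fails, we can compute a vector $g\ge0$ with $\|g\|_1=1$ such that*
$$\langle g,\xi\rangle\le\langle g,\xi^*\rangle\qquad\text{for every valid }\xi^*.$$
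(Proof in Appendix E.)

A failure therefore tells us which budgets to raise. Let $\nu$ be the dimension of a budget vector.

> **Algorithm 2: Energy minimization.** For $j=0,1,2,\dots$, put $Z=(1+\delta)^j/8$ and $\tau=\delta Z/\nu$. For each shift, set $\zeta=0$ and repeat the following $\lfloor2\nu^2/\delta^2\rfloor+1$ times.
>
> 1. Run Algorithm 1 with $\xi=\zeta+\tau\mathbf 1$. If it returns a labeling, output that labeling and stop.
> 2. Otherwise replace $\zeta$ by the Euclidean projection of $\zeta+\tau g$ onto $\{\zeta'\ge0:\|\zeta'\|_1\le Z\}$. Round each coordinate down to a multiple of $\tau^2/(4Z)$.

### 5.4 Approximation Bounds

**Proposition 1.** *For a TMCM with $\beta$-decomposable cliques, Algorithm 2 runs in time polynomial in the input size and $1/\epsilon$. Its output $\hat{\mathbf x}$ satisfies, for every labeling $\mathbf x^*$,*
$$E(\hat{\mathbf x})\le(1+\epsilon)\Big(U(\mathbf x^*)+6\max\Big\{\lambda,\frac{28\beta}{\epsilon}\Big\}P(\mathbf x^*)\Big).$$
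(Proof in Appendix F.)

Substituting Lemma 2 gives our main result.

**Proposition 2.** *Suppose that every clique is connected in an image or, more generally, in a given graph that excludes a fixed minor. Then a deterministic polynomial-time algorithm finds $\hat{\mathbf x}$ such that, for every $\mathbf x^*$,*
$$E(\hat{\mathbf x})\le(1+\epsilon)\,U(\mathbf x^*)+O(\lambda+m/\epsilon)\,P(\mathbf x^*).$$
*The hidden constant depends only on the excluded minor. In particular, the $P^n$ Potts model and the truncated max-of-linear model with bounded $m$ have constant-factor approximations on images.*

Substituting Lemma 1 gives a bound that needs no geometry.

**Proposition 3.** *For arbitrary cliques and arbitrary $m$, the same holds with $O(\lambda+\epsilon^{-1}\log n)$ in place of $O(\lambda+m/\epsilon)$.*

The label-dependent $P^n$ Potts potential of [16] costs $\gamma_i$ when the clique is constant with label $i$, and $\gamma_{\max}\ge\gamma_i$ otherwise. It is within a factor of two of a plain $P^n$ Potts potential of weight $\gamma_{\max}$ plus the unary cost $\gamma_{x_a}$ on one member $a$. Hence it also has a constant-factor approximation on images.

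## 6 Lower Bounds

The standard, or local polytope, relaxation chooses a distribution over labels for each variable and a distribution over labelings for each clique. It requires their marginals to agree, and it minimizes the expected energy. No rounding of this relaxation can achieve our bounds relative to its value.

**Proposition 4.** *There are $P^n$ Potts instances with unit clique weights and connected cliques, on images with two rows and $n$ pixels, whose local polytope relaxation has integrality gap $2^{\Omega(\sqrt{\log n})}$.* (Proof in Appendix G.)

A constant is the right order of approximation for images.

**Proposition 5.** *Minimizing a $P^n$ Potts energy with connected cliques is APX-hard, even with three labels on images with seven rows.* (Proof in Appendix H.)

Finally, Proposition 2 needs both the excluded minor and some dependence on $m$.

**Proposition 6.** *Assume the Unique Games Conjecture. Approximation within any constant factor is NP-hard for each of the following:*

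*(a) the $P^n$ Potts model with cliques connected in a three-dimensional grid of depth two;*

*(b) TMCM with $M=1$, unrestricted $m$, and cliques connected in an image.*

(Proof in Appendix I.)

## 7 Discussion

The approximation factor of a TMCM is bounded in terms of how cheaply its cliques can be decomposed, regardless of their size. On images, with bounded $m$, this gives guarantees of the same order as those known for pairwise models.

The result is theoretical. The constants and the number of cuts are large, and we have run no experiments. Our unary coefficient is $1+\epsilon$, whereas the multiplicative bounds of [22] have coefficient exactly $1$. Running range expansion from our output secures both guarantees, but we do not know whether a constant bound with coefficient $1$ is achievable. The optimal dependence on $m$ for images, and on $n$ for arbitrary cliques, also remains open.

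## Appendix A: Proof of Lemma 1

Take as nodes the variables and the pairs $(c,a)$ with $a\in c$. Introduce two kinds of *links*:

- a small link $\{a,(c,a)\}$, of length $\ell_{ca}$ and weight $\omega_c$;
- a large link $\{(c,a):a\in c\}$, of length $\ell_c$ and weight $m_c\omega_c$.

Moving between two nodes of a link costs its length. The resulting distance agrees with $\operatorname{dist}$ on $\mathcal V$. The sum of weight times length over all links is $\operatorname{vol}(\ell)$.

While some variable $o$ is unassigned, grow a ball around it. Consider only the links that no earlier ball meets. Let $\chi(\rho)$ be the weight of those that the closed ball of radius $\rho$ meets without containing. Put
$$\Phi(\rho)=\frac{\operatorname{vol}(\ell)}{n}+\int_0^\rho\chi .$$
A link contributes at most its weight times its length to the integral, so $\Phi(\eta)\le(n+1)\Phi(0)$. Since $\Phi'=\chi$ almost everywhere, some $\rho<\eta$ satisfies
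$$\chi(\rho)\le\eta^{-1}\lceil\ln(n+1)\rceil\,\Phi(\rho).$$
The ball changes only at distances from $o$ to other nodes, so such a radius can be found in polynomial time. Make the unassigned nodes of this ball a cluster with center $o$. Call the links counted in $\chi(\rho)$ *broken*.

There are at most $n$ balls, and each link contributes to $\Phi$ for at most one of them. The chosen values of $\Phi$ therefore sum to at most $2\operatorname{vol}(\ell)$. Hence the broken links have total weight at most $2\lceil\ln(n+1)\rceil\operatorname{vol}(\ell)/\eta$.

Let $\Pi$ be the induced partition of $\mathcal V$. An unbroken link lies inside one cluster or is entirely unassigned. If the large link of $c$ is broken, its weight pays for $\omega_cR_c(\Pi)$. If it lies in one cluster, every member of $c$ outside that cluster has a broken small link. If it is unassigned, all small links of $c$ are broken. In each case the broken links of $c$ pay for $\omega_cR_c(\Pi)$. ∎

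## Appendix B: Proof of Lemma 2

Put $\Delta=\eta/(10t^2)$ and $L_c=\ell_c+\sum_{a\in c}\ell_{ca}$. Call $c$ *short* if $L_c\le\Delta$. Delete every edge of $G$ that lies in no short clique. Short cliques remain connected.

A *segment* is a walk inside a short clique $c$, and its price is $L_c$. The *length* of a walk is the least total price of a division into consecutive segments. A subwalk is no longer than the walk, and an edge has length at most $\Delta$.

For a connected set $X$, let $D_X(u,v)$ be the least length of a walk from $u$ to $v$ inside $X$. This is a metric, and $\operatorname{dist}\le D_X$. A short clique $c\subseteq X$ has $D_X$-diameter at most $L_c$. To compute $D_X$, join any two vertices in the same component of $G[c\cap X]$ at price $L_c$, for each short $c$, and take shortest paths.

**The partition.** Start with the connected components and perform $t$ rounds. In each round, choose a root $o$ in every current piece $X$, and put $f=D_X(o,\cdot)$. Divide $X$ into bands $b\le f<b+\Delta$, where $b$ ranges over a translate of $\Delta\mathbb Z$. Replace $X$ by the connected components of its bands.

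For a uniformly random translate, a short clique inside $X$ meets two bands with probability at most $L_c/\Delta$. If it lies in one band, it stays inside one piece. Try all combinatorially distinct translates, and keep the one that minimizes the sum of $\omega_cm_c$ over the newly split cliques. Cliques that are not short have $L_c/\Delta>1$. The final partition therefore satisfies
$$\sum_c\omega_cR_c(\Pi)\le\frac t\Delta\sum_c\omega_cm_cL_c\le\frac{10t^3m}{\eta}\operatorname{vol}(\ell).$$

It remains to bound the radius. Let $X_0\supseteq\dots\supseteq X_t$ be the pieces leading to a final part. Thus $X_{j+1}$ is a component of $\{v\in X_j:b_j\le f_j(v)<b_j+\Delta\}$. If $b_j\le5\Delta$ for some $j$, the root of $X_j$ is a center of radius at most $6\Delta\le\eta$. Assume from now on that every $b_j>5\Delta$.

**Descent.** Let $v\in X_j$ and $0<y\le f_j(v)$. We claim that there is a walk in $X_j$ from $v$ with these properties:

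- its length is at most $f_j(v)-y+\Delta$;
- its last vertex has $y-\Delta\le f_j<y$;
- all its other vertices have $y\le f_j\le f_j(v)$.

To see this, take a shortest walk from the root to $v$, optimally divided into segments. All its vertices have $f_j\le f_j(v)$. Consider the last division point whose cumulative price is below $y$. That price is at least $y-\Delta$, so the rest of the walk has length at most $f_j(v)-y+\Delta$. Traverse this rest backward, and stop at the first vertex with $f_j<y$. The claim follows because $f_j$ changes by at most $\Delta$ along an edge. We call this walk a *descent to level $y$*.

**Branch sets.** For $0\le j<t$, let $A_j=\{v\in X_j:f_j(v)<b_j-5\Delta\}$. It contains the root, and it is connected because shortest walks to its vertices stay inside it. It is disjoint from $X_{j+1}$, so the sets $A_j$ are pairwise disjoint.

For each $v\in X_t$ we construct a connected set $Y(v)$ that is disjoint from every $A_j$ and adjacent to every $A_j$. Put $v_t=v$. For $j=t-1,\dots,0$, assume that $v_{j+1}\in X_{j+1}$ satisfies the following invariant, which is vacuous at the start.

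> Every walk in $X_{j+1}$ from $v_{j+1}$ of length at most $2\Delta$ avoids $A_{j+1},\dots,A_{t-1}$.

Add three consecutive descents in $X_j$ to $Y(v)$.

1. Descend from $v_{j+1}$ to level $b_j$. This has length at most $2\Delta$. All its vertices except the last stay in the band, hence in $X_{j+1}$, so the invariant applies to them.
2. Continue to level $b_j-2\Delta$. This has length at most $3\Delta$. Call the endpoint $v_j$.
3. Continue to level $b_j-5\Delta$. This has length at most $4\Delta$. Omit the last vertex, which belongs to $A_j$.

The added vertices lie in $X_j$, so they avoid $A_i$ for $i<j$. They have $f_j\ge b_j-5\Delta$, so they avoid $A_j$. Those in $X_{j+1}$ are covered by the invariant, so all of them avoid $A_i$ for $i>j$.

We have $b_j-3\Delta\le f_j(v_j)<b_j-2\Delta$. A walk in $X_j$ from $v_j$ of length at most $2\Delta$ therefore meets neither $A_j$ nor $X_{j+1}$. This restores the invariant.

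The set $Y(v)$ lies within $D_{X_0}$-distance $\rho=(5t+4)\Delta$ of $v$. Suppose that $t$ vertices of $X_t$ were pairwise more than $2\rho$ apart. Their sets $Y(v)$ would be disjoint, and together with $A_0,\dots,A_{t-1}$ they would form a $K_{t,t}$ minor.

Now fix $o\in X_t$. Along a path in $X_t$, the function $D_{X_0}(o,\cdot)$ changes by at most $\Delta$ per edge. If it reached $(t-1)(2\rho+\Delta)$, it would take a value in each interval
$$\big[\,i(2\rho+\Delta),\ i(2\rho+\Delta)+\Delta\,\big),\qquad 0\le i<t.$$
This would give $t$ vertices pairwise more than $2\rho$ apart. Hence the radius around $o$ is at most $(t-1)(10t+9)\Delta\le\eta$. ∎

## Appendix C: Proof of Lemma 3

Changing one label moves each order statistic by at most one position. So if $\mathbf x'$ differs from $\mathbf x$ in one variable, then $r_{c,i+1}(\mathbf x')\le r_{c,i}(\mathbf x)$ for $i<m_c$. This gives $\theta_c(\mathbf x')\le\theta_c(\mathbf x)+\omega_cM$. Since $0\le\theta_c\le\omega_cMm_c$, changing $q$ labels increases $\theta_c$ by at most $\omega_cM\min\{m_c,q\}$.

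Write $c^\circ=c\cap B$. On $c$, the labeling $\mathbf x$ differs from $\mathbf z^k$ only within the sets
$$c\setminus B,\qquad c^\circ\setminus S_k,\qquad c^\circ\cap S_j\quad(j<k).$$
By hypothesis, $|c^\circ\setminus S_k|\le|c^\circ\cap S_k|$, and $|c^\circ\cap S_j|<|c^\circ\setminus S_j|$ for $j<k$. Therefore
$$\min\{m_c,|c^\circ\setminus S_k|\}\le N_c(\mathbf 1_{S_k}),\qquad \min\{m_c,|c^\circ\cap S_j|\}\le N_c(\mathbf 1_{S_j}).$$
Also $\theta_c(\mathbf z^k)\le\omega_c\sigma N_c(\mathbf z^k)$ by (1). The lemma follows because $q\mapsto\min\{m_c,q\}$ is subadditive. ∎

## Appendix D: Proof of Lemma 4

Put $Q_c=\omega_c\sum_{i\le m_c}\min\{\sigma r_{c,i}(\mathbf x^*),KM\}$. Let $k_c$ be the number of $i\le m_c$ for which the order statistics $p_i$ and $p_{|c|-i+1}$ of $\mathbf x^*$ lie in different intervals.

A uniformly random shift separates two labels at distance $r$ with probability $\min\{1,r/T\}$. Since $T\ge KM/\sigma$, the expectation of $KM\omega_ck_c$ is at most $Q_c$. Fix a shift with
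$$KM\sum_c\omega_ck_c\le\sum_cQ_c.\tag{4}$$

**Item budgets.** Set $u^*_a=\theta_a(x^*_a)$. Let $(S,\mathbf z)$ be the restriction of $\mathbf x^*$ to an interval $I$. Let $\mathbf y$ be $\mathbf x^*$ clamped to $I$, and put $S'=\{a:x^*_a\ge\min I\}$ and $S''=\{a:x^*_a>\max I\}$. Then
$$\mathbf z=\mathbf y-(|I|-1)\mathbf 1_{S''},\qquad \mathbf 1_S=\mathbf 1_{S'}-\mathbf 1_{S''}.$$
Both $N_c(\mathbf 1_{S'})$ and $N_c(\mathbf 1_{S''})$ are at most $k_c$. Moreover $\sigma(|I|-1)\le KM$, which also gives $\omega_c\sigma N_c(\mathbf y)\le Q_c$. As $N_c$ is a seminorm and $K\ge1$,
$$\psi_c(S,\mathbf z)\le Q_c+\omega_c(KM+2M)k_c\le Q_c+3KM\omega_ck_c.$$
Define $u^*_c$ to be the right-hand side.

**Lengths.** Let $\Pi^*$ group the variables by the interval that contains their label. If $R_c(\Pi^*)=m_c$, set $\ell^*_c=1$. Otherwise set $\ell^*_{ca}=1$ for the members of $c$ outside the part that contains most of $c$. All other lengths are zero. The third validity condition holds, and $\operatorname{vol}(\ell^*)=\sum_c\omega_cR_c(\Pi^*)$.

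If $k_c<m_c$, then $p_{k_c+1},\dots,p_{|c|-k_c}$ lie in one interval. So $R_c(\Pi^*)\le2k_c$ in all cases. By (3) and (4),
$$\|\xi^*\|_1\le U(\mathbf x^*)+\sum_cQ_c+5KM\sum_c\omega_ck_c\le U(\mathbf x^*)+6\sum_cQ_c.$$
Inequality (1) completes the proof. ∎

## Appendix E: Proof of Lemma 5

At every iteration, the definition of $\pi$ gives
$$\sum_{a\in B}\pi_a\le2W.$$
In addition, the items that a patch $(S,\mathbf z)$ leaves open have total budget at most $\sum_{a\in B\setminus S}\pi_a$. Indeed, an uncovered open variable contributes $u_a$ to this sum. A clique that stays open has more than half of $c\cap B$ uncovered, so it contributes at least $u_c$.

**Accepted patches.** Suppose that $F(S,\mathbf z)<(1+\delta)W$, and let $W'$ be the total budget of the items that the patch closes. Then
$$\sum_{\text{open }a\in S}\theta_a(z_a)+\sum_{\text{open }c}\psi_c(S,\mathbf z)<(1+\delta)\Big(W-\sum_{a\in B\setminus S}\pi_a\Big)\le(1+\delta)W'.\tag{5}$$
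The left side is non-negative, so $W'>0$ and some item closes. There is thus at most one accepted patch per item. Each minimization takes at most $h$ cuts, by Section 5.2. This proves the running time.

**Success.** Apply Lemma 3 to each assigned clique, using the patches of its part up to the one that closes it. An unassigned clique has $R_c(\Pi)=m_c$, so it costs at most $\omega_cMR_c(\Pi)$. Summing (5) over all accepted patches gives
$$E(\mathbf x)\le M\sum_c\omega_cR_c(\Pi)+(1+\delta)\sum_iu_i.$$
By (2), the first term is at most $KM\operatorname{vol}(\ell)$. By (3), we obtain $E(\mathbf x)\le(1+\delta)\|\xi\|_1$.

**Failure.** Suppose that the algorithm fails in the part $B$. For $a\in B$, let $\gamma_a$ be a shortest sequence of steps from $o_B$ to $a$ under the current lengths. Hold these paths, the numbers $\pi_a$ and the set of open items fixed. Define a linear form on budget vectors $\xi'$ by
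$$\langle g,\xi'\rangle=\sum_{\text{open }i}u'_i+(1+\delta)\sum_{a\in B}\pi_a\,\ell'(\gamma_a),$$
where $\ell'(\gamma_a)$ is the length of $\gamma_a$ under the lengths encoded in $\xi'$. The vector $g$ is non-negative and nonzero. Since $\ell(\gamma_a)\le\eta=\delta/4$,
$$\langle g,\xi\rangle\le W+2(1+\delta)\eta W\le(1+\delta)W.$$

Let $\xi^*$ be valid, with witness $\mathbf x^*$. Let $(S^*,\mathbf z^*)$ be the restriction of $\mathbf x^*$ to the interval that contains $x^*_{o_B}$. If $a\in B\setminus S^*$, some step of $\gamma_a$ changes interval, so $\ell^*(\gamma_a)\ge1$. Together with the first two validity conditions, this shows that $F(S^*,\mathbf z^*)\le\langle g,\xi^*\rangle$.

Failure means that every patch has $F\ge(1+\delta)W$. Hence
$$\langle g,\xi\rangle\le(1+\delta)W\le F(S^*,\mathbf z^*)\le\langle g,\xi^*\rangle .$$
Finally, rescale $g$ so that $\|g\|_1=1$. ∎

## Appendix F: Proof of Proposition 1

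Fix $\mathbf x^*$, and take the shift and the valid vector $\xi^*$ from Lemma 4. We first show that Algorithm 2 stops at or before the first value of $Z$ with $Z\ge\|\xi^*\|_1$.

Consider a failed call with this shift and this $Z$. Lemma 5, applied to $\xi=\zeta+\tau\mathbf 1$, gives $\langle g,\xi^*-\zeta\rangle\ge\tau$. Since $\|g\|_2\le1$,
$$\|\zeta+\tau g-\xi^*\|_2^2\le\|\zeta-\xi^*\|_2^2-\tau^2.$$
The projection is onto a convex set that contains $\xi^*$, so it does not increase this distance.

Rounding a coordinate $\zeta_i$ down by $e$, where $0\le e\le\zeta_i$, changes the squared distance by $e(2\xi^*_i-2\zeta_i+e)\le2e\xi^*_i$. The total increase from rounding is therefore at most $2Z\cdot\tau^2/(4Z)=\tau^2/2$.

Each failure thus lowers the squared distance by at least $\tau^2/2$. It starts at no more than $Z^2$. So there are at most $2Z^2/\tau^2=2\nu^2/\delta^2$ failures, and one of the calls succeeds.

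Every call has $\|\xi\|_1\le(1+\delta)Z$. By Lemma 5, the output satisfies $E(\hat{\mathbf x})\le(1+\delta)^2Z$ for the final value of $Z$. If this is the initial value $1/8$, the energy is an integer below $1$, hence zero. Otherwise the previous value $Z/(1+\delta)$ was smaller than $\|\xi^*\|_1$, and
$$E(\hat{\mathbf x})\le(1+\delta)^3\|\xi^*\|_1\le(1+\epsilon)\|\xi^*\|_1.$$
The stated bound follows from Lemma 4 and $K=28\beta/\epsilon$.

Taking $\mathbf x^*$ to be a constant labeling shows that only $O(\epsilon^{-1}\log(2+E(\mathbf x^*)))$ values of $Z$ are tried. The rounding step keeps all numbers of polynomial bit length. ∎

## Appendix G: Proof of Proposition 4

Fix $j\ge1$, and put $k=\binom{2j}{j}$ and $q=k^2$. A *type* is a $j$-element subset of $[2j]$, so there are $k$ types.

**Pixels and cliques.** The top row has a pixel $(\alpha,s)$ for every string $\alpha\in[q]^{2j}$ and every type $s$. Pixels with the same string are consecutive. The bottom row has the same length. There are two kinds of cliques, all of weight $1$ and all connected.

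- For each $\alpha$, the clique $A_\alpha$ consists of the $k$ pixels $(\alpha,s)$.
- For each type $s$ and each $b\in[q]^s$, the clique $B_{s,b}$ consists of the bottom row and all pixels $(\alpha,s)$ with $\alpha|_s=b$.

**Labels.** There is a special label $\bot$. The $kq^j$ ordinary labels are the pairs $(s',\gamma)$, where $s'$ is a type and $\gamma\in[q]^{[2j]\setminus s'}$. The label $(s',\gamma)$ is forbidden at $(\alpha,s)$ when $\alpha$ extends $\gamma$ and $s\ne s'$. The label $\bot$ is forbidden on the bottom row. Forbidden labels have unary cost $q^j$, and all others have cost zero.

**Every labeling costs at least $q^j$.** We may assume that no forbidden label is used. Let $(s',\gamma)$ be the label of one bottom pixel, and let $\alpha$ be any of the $q^j$ extensions of $\gamma$. The cliques $A_\alpha$ and $B_{s',\alpha|_{s'}}$ share the pixel $(\alpha,s')$. If both were constant, all of $A_\alpha$ would have the label $(s',\gamma)$, which is forbidden at its other pixels. So one of the two is nonconstant. Different extensions give disjoint pairs of cliques, and the claim follows.

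**The relaxation costs at most $2q^j/k$.** Draw an ordinary label uniformly. Give it to every pixel where it is allowed, and give $\bot$ to the rest. Use the resulting distributions for the pixels and for the cliques $B_{s,b}$.

When $(s',\gamma)$ is drawn, $B_{s,b}$ is nonconstant only if $s\neq s'$ and $b$ agrees with $\gamma$ on the nonempty set $s\setminus s'$. There are at most $kq^{j-1}=q^j/k$ such cliques.

For $A_\alpha$ we use a different distribution with the same marginals. Put $w=1/(kq^j)$.

- For each ordinary label whose string $\gamma$ is not extended by $\alpha$, all pixels take that label with probability $w$.
- With probability $(k-1)w$, all pixels take $\bot$.
- With probability $w$, each pixel $(\alpha,s)$ takes the label $(s,\alpha|_{[2j]\setminus s})$.

Only the last case is nonconstant. These cliques therefore cost $q^{2j}w=q^j/k$ in total.

The gap is at least $k/2\ge2^{j-1}$. Since $n=2k^{4j+1}$ and $k\le4^j$, we have $\log_2n\le11j^2$. ∎

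## Appendix H: Proof of Proposition 5

Vertex cover is APX-hard on cubic graphs [1]. By Brooks' theorem, after discarding components isomorphic to $K_4$, we can color such a graph properly with three colors in polynomial time.

Take an image with seven rows, a column $0$, and one further column for each edge. Let $H_1$ consist of rows 1 and 7 together with column $0$. Let $H_2$ and $H_3$ be rows 3 and 5, without column $0$. Force $H_i$ to take the label $i$ by unary costs exceeding the number of vertices.

Each edge receives one pixel in its own column. That pixel lies in row 2, 4 or 6, according as the endpoints have colors $\{1,2\}$, $\{2,3\}$ or $\{3,1\}$. For each vertex of color $i$, create a clique of weight $1$ consisting of $H_i$ and the pixels of the incident edges. This clique is connected.

In a labeling that respects the forced labels, the cliques of two adjacent vertices cannot both be constant. So the nonconstant cliques form a vertex cover. Conversely, given a cover, label each edge pixel with the color of its endpoint outside the cover, if there is one. All cliques of vertices outside the cover are then constant. The reduction therefore preserves the optimum and approximate solutions. ∎

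## Appendix I: Proof of Proposition 6

We use the following result of [8, 20]. Under the Unique Games Conjecture, for every fixed $k\ge3$ and $\epsilon>0$, it is NP-hard to approximate $P^n$ Potts energies with cliques of size $k$ within $k-1-\epsilon$.

Take such an instance, with $n$ variables, $J$ cliques and optimum $\mathrm{OPT}$. Below, *heavy* means larger than the energy of one fixed labeling that incurs no heavy cost. We may assume that no heavy cost is incurred, since otherwise that fixed labeling is better.

**(a)** In the $n\times n\times2$ grid, let $Y_a$ consist of row $a$ of the first layer and column $a$ of the second. These sets are connected, disjoint and pairwise adjacent. Make each $Y_a$ a heavy clique, and put $\theta_a$ on one of its voxels. Replace each clique $c$ by the connected set $\bigcup_{a\in c}Y_a$. Labelings that are constant on every $Y_a$ correspond to the original labelings and have the same energies.

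**(b)** Compute a labeling of energy $Z\le k\cdot\mathrm{OPT}$ using [4]. We may assume that $Z>0$. Cap all clique weights at $2Z$. This affects only labelings whose energy remains at least $2Z$, and these can be replaced by the labeling just computed. Now $\sum_c\omega_c\le2kJ\cdot\mathrm{OPT}$.

Put $m=2knJ$, and take an image with $n$ columns and $2m+1$ rows. By heavy unary costs, force the bottom row to take a new smallest label and forbid that label elsewhere. Let $Y_a$ be column $a$ without its bottom pixel. Make $Y_a$ a heavy clique, and put $m\theta_a$ on one of its pixels. Replace each original clique $c$ by the union of the bottom row and the sets $Y_a$ for $a\in c$. This union is connected. Use $M=1$ and the parameter $m$ for all cliques.

If the columns of $c$ agree, the new clique costs $n\omega_c$. Otherwise two different labels each occur at least $2m$ times, and it costs $m\omega_c$. So an original labeling of energy $E$ has new energy between $mE$ and
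$$mE+n\sum_c\omega_c\le m(E+\mathrm{OPT}).$$
A $\rho$-approximation for the new instance thus gives a $2\rho$-approximation for the original one.

Since $k$ is arbitrary, both parts follow. ∎
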